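\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[square,numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Anchor-Word Guarantee for Topic Modeling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anchor words make it possible to learn topic models with provable guarantees. Finding them amounts to locating the vertices of a simplex from noisy points, and Arora et al.\ gave a fast combinatorial algorithm for this task. Existing analyses of their method must control how a subspace moves when the points spanning it are perturbed. We prove their theorem, with the same noise threshold, accuracy and running time, using a selection rule that involves no subspaces. The rule is the same in both passes of the algorithm, and one averaging inequality analyzes both.
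\end{abstract}

\section{Introduction}

A topic model describes each document in a collection as a mixture of a few distributions over words. If every topic has an \emph{anchor word}, one that no other topic produces, then the model can be learned in polynomial time \citep{AGM}. The central step is geometric. Each word is represented by a noisy point of a simplex, and the anchor words sit at the vertices.

Arora et al.\ \citep{Arora} made this step practical. Their algorithm, FastAnchorWords, repeatedly takes the point farthest from the span of its earlier choices, and then revises each choice in a second pass. Their main theorem says that a combinatorial algorithm finds all $K$ vertices of a $\gamma$-robust simplex to accuracy $O(\eps/\gamma)$ whenever the noise level $\eps$ satisfies $20K\eps<\gamma^3$. The proof uses a determinant bound obtained by Lagrange multipliers, a comparison of volumes, Wedin's theorem, a planar extremal calculation, and a separate lemma for the second pass. Other analyses of the first pass work with singular values instead of volumes \citep{GV14,Jin,BG}.

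Much of this effort goes into showing that the vertices stay apart after noisy directions have been projected out. We avoid the question by measuring distance to the \emph{convex hull} of the earlier choices, and adding a small multiple of the squared norm. A convex hull moves no farther than its generators do, so the first term favors new vertices by the triangle inequality alone. The second term penalizes a mixture of vertices by its variance, measured in the original space, where the vertices are apart by assumption.

This paper makes three contributions. First, we prove the theorem of Arora et al.\ from a single geometric lemma, whose content is inequality~\eqref{eq:key}. Second, we verify the running time, including the effect of the random projection. The only outside result this proof uses is a fast Johnson--Lindenstrauss transform. Third, we show that some change of rule is necessary: under the definition of robustness printed in \citep{Arora}, FastAnchorWords itself can fail. Under the stronger definition that its analysis relies on, we give a short independent proof for it as well.

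\section{Background}
\label{sec:background}

Let $a_1,\dots,a_V\in\R^V$ be points whose convex hull is a simplex. Its vertices $v_1,\dots,v_K$ are among the $a_i$, and we take $K\ge2$ since $K=1$ is trivial. The input consists of $K$, $\eps$, and points $d_1,\dots,d_V$ with $\norm{d_i-a_i}\le\eps$. All norms are Euclidean.

In topic modeling the $a_i$ are the normalized rows of the word co-occurrence matrix, so they are probability vectors. Like the proof in \citep{Arora}, we use only the normalization $\norm{a_i}\le1$, which we assume throughout. The next two definitions are also theirs.

\begin{definition}
\label{def:robust}
The vertices are \emph{$\gamma$-robust} if $\dist(v_j,\conv\{v_t:t\ne j\})\ge\gamma$ for every $j$.
\end{definition}

In particular, distinct vertices are at least $\gamma$ apart, and $\gamma\le2$.

\begin{definition}
Write $a_i$ as a convex combination $\sum_t c_tv_t$, and call the $c_t$ the \emph{weights} of $d_i$. The point $d_i$ \emph{$\delta$-covers} $v_j$ if $c_j\ge1-\delta$. A set $\delta$-covers the vertices if it contains such a point for every $j$.
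\end{definition}

To reduce the dimension we use the fast Johnson--Lindenstrauss transform \citep{AC,KW}. The form below follows from the usual statement about lengths by polarization. The notation $\tilde O$ hides factors polylogarithmic in $V$.

\begin{fact}
\label{fact:jl}
For $0<\xi<1$ there is a random linear map $\Pi:\R^V\to\R^m$, with $m=\tilde O(1/\xi^2)$, that can be sampled and applied to a vector in time $\tilde O(V)$ and has the following property. For any fixed set of at most $2V$ vectors, with probability $1-O(1/V)$, all $x,y$ in the set satisfy
$|\ip{\Pi x}{\Pi y}-\ip xy|\le\xi\norm x\norm y$.
\end{fact}

\section{A One-Rule Algorithm for Finding Anchor Words}

Given a set $S$ of points already chosen, we score a point $x$ by
\[
F_S(x)=f_S(x)+\lambda\norm x^2,
\qquad f_S(x)=\max\{\dist(x,\conv S),\,K\eps\},
\qquad \lambda=(4\eps)^{1/3},
\]
with $f_\emptyset=0$. The function $f_S$ is convex and $1$-Lipschitz. The floor $K\eps$ is there only to save us from computing very small distances accurately. Algorithm~\ref{alg:main} keeps $K$ slots and visits each of them twice.

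\begin{algorithm}[ht]
\caption{HullAnchorWords}
\label{alg:main}
\begin{algorithmic}
\Require Points $d_1,\dots,d_V$, number of vertices $K$, noise level $\eps$
\Ensure Indices of $K$ input points
\State Replace each $d_i$ by $\Pi d_i/\sqrt{1+\xi}$, with $\xi=\eps/100$ and $\Pi$ as in Fact~\ref{fact:jl}.
\State Start with $K$ empty slots.
\For{$k=1,\dots,K,\,1,\dots,K$}
\State Empty slot $k$, and let $S$ be the set of points in the other slots.
\State Compute $F_S(d_i)$ to within $0.03\eps$ for every $i$.
\State Put a point with the largest computed score in slot $k$.
\EndFor
\State \Return the indices of the points in the slots.
\end{algorithmic}
\end{algorithm}

The algorithm solves no linear programs. It computes each distance by a fixed number of steps, each of which picks one point of $S$ and updates an average. We use it to prove Theorem~4.3 of \citep{Arora}:

\begin{theorem}
\label{thm:main}
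Suppose that the vertices are $\gamma$-robust and $20K\eps<\gamma^3$. Then a combinatorial algorithm finds, in time $\tilde O(V^2+VK/\eps^2)$, a set of $K$ input points that $O(\eps/\gamma)$-covers the vertices with probability $1-O(1/V)$.
\end{theorem}

As in \citep{Arora}, the only randomness is the initial projection. All of the geometry is in the following lemma about one round of the loop, proved in Appendix~\ref{app:proof}.

\begin{lemma}
\label{lem:round}
Let the vertices be $\gamma$-robust, with $39\eps\le\gamma^3$, $K\eps\le\gamma/4$ and $\eps\le10^{-5}$. Suppose that $S=\{s_t:t\in T\}$, where $T\subsetneq\{1,\dots,K\}$ and $\norm{s_t-v_t}\le\gamma/4$. Then the selected point $d$ and its weights $c_t$ satisfy
\[
\text{\rm(i)}\quad \norm{d-v_j}\le\gamma/4\ \text{ for some } j\notin T,
\qquad\qquad
\text{\rm(ii)}\quad \sum_{t\in T}c_t\le74\eps/\gamma .
\]
\end{lemma}

Part (i) says that the first pass finds a rough copy of every vertex. In the second pass only one vertex lies outside $T$, and part (ii) puts nearly all the weight on it. The lemma does not need the vertices to be affinely independent, and it holds for any choice of convex weights representing the $a_i$.

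Two routine lemmas account for the running time. Both assume the hypotheses of Theorem~\ref{thm:main} and are proved in Appendix~\ref{app:details}.

\begin{lemma}
\label{lem:project}
With probability $1-O(1/V)$, the map in the first line of Algorithm~\ref{alg:main} keeps the vertices in the unit ball, keeps the noise at most $\eps$, and leaves the vertices $0.997\gamma$-robust.
\end{lemma}

\begin{lemma}
\label{lem:distance}
Let $|S|\le K$, and suppose that the points of $S\cup\{x\}$ have norm at most $3/2$ and known inner products. Then $f_S(x)$ can be computed to within $0.03\eps$ in time $O(1/\eps^2)$.
\end{lemma}

\paragraph{Related work.}
The two-pass scheme and the random projection come from Arora et al.\ \citep{Arora}, and part (ii) of Lemma~\ref{lem:round} plays the role of their cleanup lemma. Gillis and Vavasis \citep{GV14} used strong convexity to show that a near-maximizer is close to a vertex, and we use the same principle. Their analysis of successive projection, which corresponds to the first pass, combines a five-case maximization over a truncated simplex with singular value estimates for the projected vertices. Jin et al.\ \citep{Jin} and Barbarino and Gillis \citep{BG} give more geometric analyses, also in terms of singular values.

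The closest selection rule is the successive nonnegative projection algorithm of Gillis \citep{SNPA}, a relative of the conical method of Kumar et al.\ \citep{Kumar}. It maximizes the distance to the convex hull of the earlier choices and the origin, and it breaks exact ties by the norm. Its analysis follows \citep{GV14} and uses a different conditioning parameter. Our score can be read as a quantitative form of that tie-break, which handles near ties too. Greedy growth of a convex hull with approximate distances appears in \citep{BHR,AKZ}, and Awasthi et al.\ \citep{AKZ} also use tabulated inner products and study robustness under random projection. Slower algorithms that need only separation from the convex hull are given in \citep{AGKM,BKK}.

Gillis and Vavasis \citep{GV15} quote the theorem of \citep{Arora} with the affine hull in place of the convex hull in Definition~\ref{def:robust}. That hypothesis is stronger, so Theorem~\ref{thm:main} covers this reading as well. The difference does matter for FastAnchorWords itself, which we treat in Appendix~\ref{app:faw}. The proof of Theorem~\ref{thm:main} does not use that appendix.

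\section{Conclusions}

The guarantee for anchor selection follows from the triangle inequality and the formula for a variance, once the score has one term that favors new vertices and another that penalizes mixtures. The proof also shows where the factor $K$ in the noise threshold is used. With exact distances the floor $K\eps$ can be dropped, and then no hypothesis of Lemma~\ref{lem:round} ties $\eps$ to $K$. We have not tested the new rule on data, and we do not claim that it matches the practical speed of FastAnchorWords.

\appendix

\section{Proof for the Selection Rule}
\label{app:proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
The hypotheses give $\lambda\le0.47\gamma$, $\lambda(2+\eps)\le0.07$ and $\eps\le\gamma/1000$. Write $F=F_S$ and $M=\max_tF(v_t)$, and let $a=\sum_tc_tv_t$ be the unperturbed version of $d$. The computed score of each $d_i$ differs from $F(a_i)$ by at most $\eps+\lambda(2+\eps)\eps+0.03\eps\le1.1\eps$. Every vertex is one of the $a_i$, so
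\[
M-F(a)\le2.2\eps .
\]

\emph{Vertices already found have low scores.} For $t\in T$ we have $F(v_t)\le\gamma/4+\lambda\le0.72\gamma$. Every point of $\conv S$ is within $\gamma/4$ of $\conv\{v_t:t\in T\}$, so by robustness any vertex outside $T$ is at least $0.75\gamma$ from $\conv S$. Hence
\begin{equation}
\label{eq:gap}
M-F(v_t)\ge0.03\gamma\qquad\text{for all } t\in T.
\end{equation}

\emph{Mixtures have low scores.} Each $\norm{v_t-v_u}$ is either zero or at least $\gamma$, so
\[
\sum_tc_t\norm{v_t}^2-\norm a^2
=\frac12\sum_{t,u}c_tc_u\norm{v_t-v_u}^2
\ge\frac\gamma2\sum_{t,u}c_tc_u\norm{v_t-v_u}
\ge\frac\gamma2\sum_tc_t\norm{v_t-a}.
\]
Since $f_S$ is convex, $\sum_tc_tF(v_t)-F(a)$ is at least $\lambda$ times the left side. Therefore
\begin{equation}
\label{eq:key}
\boxed{\ \sum_tc_t\Big[\,M-F(v_t)+\frac{\lambda\gamma}{2}\norm{v_t-a}\,\Big]\ \le\ M-F(a)\ \le\ 2.2\eps .\ }
\end{equation}

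All the brackets are nonnegative, and by \eqref{eq:gap} those with $t\in T$ are at least $0.03\gamma$. This gives (ii). Moreover, some bracket is at most $2.2\eps<0.03\gamma$. Its index $j$ cannot lie in $T$, and
\[
\norm{d-v_j}\le\eps+\frac{4.4\eps}{\lambda\gamma}=\eps+\frac{1.1\lambda^2}{\gamma}\le0.001\gamma+0.243\gamma<\frac\gamma4 .
\]
This gives (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $\eps\le10^{-5}$. Otherwise $\eps/\gamma$ exceeds an absolute constant, and any $K$ points will do, because every point $1$-covers every vertex.

Run Algorithm~\ref{alg:main} and condition on the event in Lemma~\ref{lem:project}. The projection is linear, so each point keeps its weights. Put $\gamma'=0.997\gamma$. From $K\ge2$ and $\gamma\le2$ we get $39\eps\le\gamma'^3$ and $K\eps\le\gamma/5\le\gamma'/4$, so Lemma~\ref{lem:round} applies to the projected points with $\gamma'$.

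By (i) and induction, the occupied slots always hold points within $\gamma'/4$ of distinct vertices. In particular these points are distinct. When a slot is emptied in the second pass, its vertex is the only one outside $T$. By (i) the new point is assigned to that same vertex, and by (ii) it has weight at least $1-74\eps/\gamma'$ there. The output therefore $75\eps/\gamma$-covers the vertices.

The projection takes time $\tilde O(V^2)$ and leaves $\tilde O(1/\eps^2)$ coordinates. We record all squared norms at the start. Whenever a point is selected we record its inner products with all $V$ points, in time $\tilde O(V/\eps^2)$. By Lemma~\ref{lem:distance} the scores in one round then cost $O(V/\eps^2)$, and there are $2K$ rounds.
\end{proof}

The cutoff $10^{-5}$ serves only to reach the constant $20$ when $K$ is small. For $K\ge10$ we have $198\eps\le\gamma^3$ after projection, and no cutoff is needed. The proof of the lemma then runs with $\lambda\le0.28\gamma$, $\eps\le\gamma/40$, a gap of $0.22\gamma$ in \eqref{eq:gap}, and $4.4\eps$ in \eqref{eq:key}. It gives $20\eps/\gamma$ in (ii).

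\section{Implementation Details}
\label{app:details}

\subsection{Reducing the dimension}

\begin{proof}[Proof of Lemma~\ref{lem:project}]
Apply Fact~\ref{fact:jl} to the vertices and the noise vectors $d_i-a_i$. After division by $\sqrt{1+\xi}$, none of them has become longer. If $z$ is a vertex minus a convex combination of the others, its coefficients have absolute sum $2$, so $\norm{\Pi z}^2\ge\norm z^2-4\xi$. Since $\gamma\le2$ and $100\xi=\eps\le\gamma^2/20$,
\[
\frac{\norm{\Pi z}^2}{1+\xi}\ge\frac{\gamma^2-4\xi}{1+\xi}\ge\gamma^2-8\xi\ge(0.997\gamma)^2. \qedhere
\]
\end{proof}

\subsection{Computing the distances}

We use the classical iteration of Frank and Wolfe \citep{FW} and Gilbert \citep{Gilbert}, and include its standard analysis.

\begin{proof}[Proof of Lemma~\ref{lem:distance}]
Assume $S\neq\emptyset$. Let $Y=\{s-x:s\in S\}$, a set of vectors of norm at most $3$, and let $\rho=\dist(0,\conv Y)=\dist(x,\conv S)$. Start from any $z_1\in Y$. At step $n$, choose $y\in Y$ minimizing $\ip{z_n}y$, and put $z_{n+1}=(1-\alpha)z_n+\alpha y$ with $\alpha=2/(n+2)$.

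Comparison with the shortest vector of $\conv Y$ gives $2\ip{z_n}y\le2\rho\norm{z_n}\le\rho^2+\norm{z_n}^2$. Expanding $\norm{z_{n+1}}^2$, we see that $h_n=\norm{z_n}^2-\rho^2\ge0$ satisfies $h_{n+1}\le(1-\alpha)h_n+9\alpha^2$. By induction $h_n\le36/(n+2)$. For $N=\lceil600/(K\eps^2)\rceil$ it follows that
\[
0\le\max\{\norm{z_N},K\eps\}-\max\{\rho,K\eps\}\le\frac{h_N}{2K\eps}\le0.03\eps .
\]
We store only $\norm{z_n}^2$ and the numbers $\ip{z_n}y$ for $y\in Y$. The known inner products let us update these in time $O(K)$ per step. As $K\le1/\eps$, the total is $O(KN)=O(1/\eps^2)$.
\end{proof}

\section{Proof for the Original Algorithm}
\label{app:faw}

FastAnchorWords has the same loop as Algorithm~\ref{alg:main}, with the score $\dist(x,\spn S)$ and the convention $\spn\emptyset=\{0\}$. The span is linear in the pseudocode of \citep{Arora} and affine in later accounts \citep{GV15,BG}. Everything below holds for either meaning.

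\subsection{Separation from the convex hull is not enough}

Theorem~A.6 of \citep{Arora} restates the main theorem for FastAnchorWords specifically. With Definition~\ref{def:robust}, that restatement is false. Take $V=5$, $K=4$ and
\[
v_1=\tfrac12(e_1+e_2),\quad v_2=\tfrac12(e_2+e_3),\quad v_3=\tfrac12(e_3+e_4),\quad v_4=\tfrac12(e_4+e_1+\eps e_5).
\]
These vectors are linearly independent. Taking inner products with $(e_1+e_2)/\sqrt2,\dots,(e_4+e_1)/\sqrt2$ shows that they are $\frac13$-robust. Let $d_i=v_i$ for $i\le4$. Let $d_5$ be their centroid plus a vector of length $\eps$ orthogonal to all four. For small $\eps$ the noise condition holds, and there is no dimension to reduce.

Since $v_1-v_2+v_3-v_4=-\frac\eps2e_5$, each vertex is within $\eps/2$ of the span of the other three, while $d_5$ is at least $\eps$ away. So if three distinct vertices occupy the other slots in the last round, that round selects $d_5$. The output therefore omits some vertex, and no output point has weight above $1/4$ on it, however small $\eps$ is.

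\subsection{Separation from the span is enough}

\begin{proposition}
Suppose that each vertex is at least $\gamma$ from the span of the others, and that $20K\eps<\gamma^3$. Then FastAnchorWords, with its projection implemented by Fact~\ref{fact:jl}, meets the guarantees of Theorem~\ref{thm:main}.
\end{proposition}

Here it pays to track the weights of the chosen points, which removes the need for volumes and singular values.

\begin{proof}
As before we may take $\eps$ below any absolute constant, and $o(1)$ refers to $\eps\to0$, uniformly in the other parameters. We leave the projection to the end.

Some vertex is within $1$ of the centroid, hence within $K/(K-1)$ of the centroid of the others. So $\gamma\le K/(K-1)$, and $(K-1)\eps\le\gamma^2/20\le\gamma/10$. Put $\theta=40\eps/\gamma^2$. Then $(K-1)\theta\le2$ and $\theta\le(40\eps)^{1/3}=o(1)$.

Suppose that $S=\{s_t:t\in T\}$, where $|T|<K$ and $s_t$ $\theta$-covers $v_t$. Let $R(x)$ be $x$ minus its nearest point in $\spn S$. This map is affine and $1$-Lipschitz. Put $w_t=R(v_t)$ and $\Delta=\max_t\norm{w_t}\le2+\eps$.

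\emph{The remaining vertices stay apart.} For distinct $j,l\notin T$, expand each $s_t$ into its weights and its noise to write
\[
w_j-w_l=v_j-v_l+\sum_{t\in T}x_ts_t=\sum_ty_tv_t+e ,
\]
where $\sum_ty_t=0$ in the affine case. Let $X=\sum_{t\in T}|x_t|$ and $Y=\max_t|y_t|$, so that $\norm e\le\eps X$. Each $s_t$ has total weight at most $\theta$ away from $v_t$. Comparing coefficients on $T$, and then on $\{j,l\}$, gives
\[
(1-2\theta)X\le(K-1)Y,\qquad 2\le2Y+\theta X .
\]
Hence $Y\ge\frac12-o(1)$ and $\eps X\le(0.1+o(1))\gamma Y$. The hypothesis on the vertices now yields
\begin{equation}
\label{eq:apart}
\norm{w_j-w_l}\ge\gamma Y-\eps X\ge(0.45-o(1))\gamma .
\end{equation}
If $S\ne\emptyset$, the same computation without $v_l$ has $1\le Y+\theta X$ and gives $\norm{w_j}\ge(0.3-o(1))\gamma$. Thus $\Delta\ge\gamma/4$, which is also clear when $S=\emptyset$. For $t\in T$, the equation $R(s_t)=0$ gives $(1-\theta)\norm{w_t}\le\theta\Delta+\eps$, so $\norm{w_t}\le\Delta/2$.

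\emph{The selected point covers a new vertex.} The quantity $\Delta^2-\ip{w_t}{w_u}$ is always at least $\frac12\norm{w_t-w_u}^2$, and it is at least $\Delta^2/2$ if $t$ or $u$ lies in $T$. By the bounds above, it is at least $0.0505\gamma^2\Delta$ unless $t=u\notin T$. The weights of the selected point satisfy $\norm{\sum_tc_tw_t}\ge\Delta-2\eps$, so
\[
4\eps\Delta\ge\sum_{t,u}c_tc_u\big(\Delta^2-\ip{w_t}{w_u}\big)\ge0.0505\gamma^2\Delta\Big(1-\sum_{t\notin T}c_t^2\Big).
\]
The last parenthesis is therefore at most $1.99\theta$. If $c_j$ is the largest weight outside $T$, the parenthesis is at least both $1-c_j$ and $2c_j(1-c_j)$. The first bound gives $c_j=1-o(1)$, and the second then gives $1-c_j\le\theta$. By induction the slots always $\theta$-cover distinct vertices. In the second pass only $j$ lies outside $T$, so $\Delta-2\eps\le c_j\Delta+(1-c_j)\Delta/2$. Hence $1-c_j\le4\eps/\Delta\le16\eps/\gamma$.

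\emph{Projection and running time.} Apply Fact~\ref{fact:jl} to the noise vectors and an orthonormal basis of the linear span of the vertices, with $\xi=\kappa\eps$ for a small absolute constant $\kappa$. Squared lengths in that span change by a relative error of at most $K\xi\le\kappa$. After rescaling, the only loss is a factor $1-O(\kappa)$ in the term $\gamma Y$ of \eqref{eq:apart} and of its analogue for $w_j$. The slack in the constants $1/4$ and $0.0505$ absorbs it. With standard updating of a QR factorization as points enter and leave $S$ \citep{GVL}, each of the $2K$ rounds costs $O(Vm)=\tilde O(V/\eps^2)$.
\end{proof}

\end{document}
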